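# Sharp restrictions on the kernel and on the number of spikes in the CLT for LSS with unbounded dispersions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear spectral statistics (LSS) of a real sample covariance matrix whose dimension is proportional to the sample size $n$, when $M=o(n)$ population eigenvalues diverge at arbitrary rates. Liu, Bai, Hu and Song stated a central limit theorem (CLT) for kernels with $f'(y)/f'(x)\to1$ as $x\to\infty$, $y/x\to1$, and later published it for fixed $M$. We show that for every unbounded $M$ their statement fails, for Gaussian data and an entire kernel.

We then find the exact thresholds for the class of kernels whose ratio converges with a given concave modulus $\omega$. For diagonal populations and i.i.d. entries with four moments, a centering with one term per spike is always valid if and only if $M\omega(\sqrt{M/n})\to0$. For Gaussian data, the Marchenko–Pastur centering is always valid if and only if $\sqrt M\,\omega(n^{-1/2})\to0$. For Gaussian data we also characterize the kernels for which the CLT holds with their variance and some centering.

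## 1 Introduction

Many tests in multivariate analysis use an LSS $\operatorname{tr}f(B)$, where $B$ is the sample covariance matrix of $n$ observations in dimension $p$. Bai and Silverstein [1] proved a CLT for it when $p$ is proportional to $n$, the kernel $f$ is analytic, and the population covariance $\Sigma$ has bounded norm. Their centering is an integral against the Marchenko–Pastur (MP) law. The moment conditions were relaxed in [14, 18], and smooth kernels were treated in [13].

In factor models and in signal detection, some eigenvalues of $\Sigma$ are unbounded. Yin [17] treated certain polynomial statistics of such populations, with a fixed or growing number of spikes. Liu, Bai, Hu and Song [11] considered general kernels under the condition
$$f'(y_n)/f'(x_n)\to1\quad\text{whenever } x_n\to\infty,\ y_n/x_n\to1.\tag{A}$$
They stated a CLT for $M=o(n)$ diverging spikes, with a centering that has one term per spike. The published version [12] assumes that $M$ is fixed. To our knowledge it is the best result for this class of kernels.

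Growing $M$ has been reached in related problems. For individual spiked eigenvalues, [4] allows $M=o(n^{1/6})$ and [7] allows almost $\sqrt n$ spikes. For Gaussian data and Lipschitz $f'$, Koltchinskii's bound [10] on the plug-in centering needs an effective rank of order at most $n^{1/3}$.

This paper determines how far the number of spikes and the class of kernels in [11, 12] can be enlarged. Under (A) alone, $M$ cannot tend to infinity at any rate if their centering is kept. If (A) holds with modulus $\omega$, the exact conditions on $M=o(n)$, in the worst case over kernels and spikes, are as follows.

| Centering | Condition | For $\omega(\delta)=\delta^s$, $0<s\le1$ | Sufficiency proved for |
|---|---|---|---|
| One term per spike | $M\omega(\sqrt{M/n})\to0$ | $M=o(n^{s/(2+s)})$ | four moments, diagonal $\Sigma$ |
| Marchenko–Pastur | $\sqrt M\,\omega(n^{-1/2})\to0$ | $M=o(n^s)$ | Gaussian data |
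| Unrestricted | none | $M=o(n)$ | Gaussian data |

Analyticity does not prevent a kernel from oscillating at infinity, and this causes both obstructions. First, $M$ equal spikes produce sample eigenvalues spread over a relative width $\sqrt{M/n}$, which a sum over single spikes cannot detect. Second, an isolated spike has a Gaussian profile of relative width $n^{-1/2}$, which the MP law replaces by a compactly supported one. These errors add up over the spikes faster than the standard deviation does.

The upper bounds use a second-order perturbation inequality without gap conditions, and an interpolation between a sample covariance matrix and one of twice its size. The doubling idea is that of Guerra and Toninelli [8]. Related comparisons of Gaussian and free models appear in [3, 6], and the Poincaré inequality controls the error as in [9].

Section 2 gives the assumptions and Section 3 the results. Section 4 constructs the counterexamples. Section 5 contains the proofs.

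## 2 Notations and assumptions

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_4$ for the operator, Hilbert–Schmidt and Schatten 4-norms, and $|\cdot|$ for the Euclidean norm. The divided difference is $h[x,y]=(h(x)-h(y))/(x-y)$, with $h[x,x]=h'(x)$. Constants $C,c'>0$ do not depend on $n$ or on the spikes, and estimates are meant for large $n$.

Let $X$ be $p\times n$. Let $B=n^{-1}\Sigma^{1/2}XX^\top\Sigma^{1/2}$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, and put $L_n=\operatorname{tr}f(B)$. The empirical spectral distribution of $\Sigma$ is $F^\Sigma$, and $F^{c,H}$ is the MP law with ratio $c$ and population law $H$.

**Assumption 1.** The entries of $X$ are i.i.d. and real, with a fixed law of mean 0 and variance 1, and $\beta=\mathbb Ex_{11}^4-3\in(-2,\infty)$.

**Assumption 2.** $c_n=p/n\to c\in(0,\infty)$.

**Assumption 3.** $\Sigma=\operatorname{diag}(D,D_2)$ is diagonal. Here $D=\operatorname{diag}(\alpha_1,\dots,\alpha_M)$, with $\alpha_1\ge\dots\ge\alpha_M\to\infty$ and $1\le M=o(n)$, and $0\le D_2\le\tau I$ for a fixed $\tau$. With $\Gamma=\operatorname{diag}(0,D_2)$, the law $H_n=F^\Gamma$ converges weakly.

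For Gaussian entries, diagonality is no restriction. Put $C_0=\tau(1+\sqrt c)^2+1$.

**Assumption 4.** The kernel $f$ is real and $C^1$ on $[0,\infty)$, and analytic in a complex neighbourhood of $[0,C_0]$.

Let $B_0=n^{-1}\Gamma^{1/2}XX^\top\Gamma^{1/2}$. By [1, 14, 18],
$$G_n:=\operatorname{tr}f(B_0)-p\int f\,dF^{c_n,H_n}\Rightarrow N(\mu,v)$$
for constants $\mu$ and $v\ge0$. Define
$$\phi_n(\alpha)=\alpha\Big(1+c_n\int\frac{t\,dH_n(t)}{\alpha-t}\Big),\qquad \phi_j=\phi_n(\alpha_j),$$
$$w(x)=xf'(x),\qquad w_j=w(\phi_j),\qquad \sigma_n^2=v+\frac{2+\beta}{n}\sum_{j=1}^Mw_j^2 .$$
Up to a factor $1+o(1)$, this is the variance of [11, 12].

**Assumption 5.** $\liminf\sigma_n>0$. This is automatic if $v>0$.

We ask which deterministic centerings $\Theta_n$ give
$$(L_n-\Theta_n-\mu)/\sigma_n\Rightarrow N(0,1).\tag{2.1}$$
Let $m_n(z)=(1-c_n)/z+c_n\int(z-x)^{-1}dF^{c_n,H_n}(x)$, so that $m_n(\phi_j)=1/\alpha_j$. Let $\mathcal C$ be a positively oriented contour around $[0,C_0]$, on and inside which $f$ is analytic. The two natural centerings are
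$$\Theta_n^{\rm sp}=p\int f\,dF^{c_n,H_n}+\sum_{j=1}^M\Big[f(\phi_j)+\frac1{2\pi i}\oint_{\mathcal C}\frac{f(z)m_n'(z)}{m_n(z)-1/\alpha_j}dz\Big],$$
$$\Theta_n^{\rm MP}=p\int f\,dF^{c_n,F^\Sigma}.$$
The first is the centering of [12], except that we keep $1/\alpha_j$ in the integral, as is done for bounded spikes in [16]. The difference is $O(\sum_j1/\alpha_j)$.

A *modulus* is a continuous, increasing, concave function $\omega$ on $[0,1]$ with $\omega(0)=0$. The class $\mathcal F_\omega$ consists of the kernels satisfying Assumption 4 and, for some $C$ and all large $x$,
$$|w(xe^s)/w(x)-1|\le C\omega(|s|),\qquad|s|\le1 .$$
This is (A) with a rate. Nonconstant polynomials and $\log(1+x)$ belong to every $\mathcal F_\omega$.

## 3 Main Results

**Theorem 3.1.** *Let $\omega$ be a modulus and $M=M_n=o(n)$.*

*(i) If $M\omega(\sqrt{M/n})\to0$, then under Assumptions 1–5, (2.1) holds with $\Theta_n^{\rm sp}$ for every $f\in\mathcal F_\omega$.*

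*(ii) Otherwise there is an entire $f\in\mathcal F_\omega$, with $f'(x)\to1$ as $x\to+\infty$, that has the following property. For any numbers $a_n$ and functions $b_n$, (2.1) fails with $\Theta_n=a_n+\sum_jb_n(\alpha_j)$ for some Gaussian model with $D_2=I$ and $M$ spikes in $\{n,n^3\}$.*

**Theorem 3.2.** *Let $\omega$ be a modulus, let $M=M_n=o(n)$, and let the entries be Gaussian.*

*(i) If $\sqrt M\,\omega(n^{-1/2})\to0$, then under Assumptions 2–5, (2.1) holds with $\Theta_n^{\rm MP}$ for every $f\in\mathcal F_\omega$.*

*(ii) Otherwise it fails for some entire $f\in\mathcal F_\omega$ and some model with $D_2=I$ and $M$ simple spikes.*

The last theorem shows that a slight weakening of (A) is the exact condition on the kernel:
$$f'(y_n)/f'(x_n)\to1\quad\text{whenever } x_n\to\infty,\ y_n/x_n\to1\text{ and }|x_nf'(x_n)|\to\infty.\tag{A*}$$

**Theorem 3.3.** *Let $f$ satisfy Assumption 4.*

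*(i) Suppose (A\*) and Assumptions 1–5 hold. If $M$ is bounded, (2.1) holds with $\Theta_n^{\rm sp}$. If the entries are Gaussian, (2.1) holds with some $\Theta_n$ for every $M=o(n)$.*

*(ii) Suppose (A\*) fails. Then there is a Gaussian model with one diverging spike for which (2.1) fails for every $\Theta_n$. If $f'$ is eventually monotone, the spike can be chosen so that no centering and no scaling make $L_n$ converge to $N(0,1)$.*

**Remark 3.4.** No separation between spikes is assumed. The thresholds concern the whole class $\mathcal F_\omega$, and a particular kernel may tolerate more spikes. We do not treat complex entries, non-diagonal non-Gaussian models, or kernels singular at 0, all of which [12] allows for fixed $M$.

**Remark 3.5.** Condition (A\*) forces at most polynomial growth, by (5.3) below. Hence every convex kernel of faster growth, such as $e^x$, loses asymptotic normality at some divergence rate.

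## 4 Examples

In this section the entries are Gaussian and $D_2=I$. Fix $M=o(n)$ and an infinite set $\mathcal N$ of integers along which $M\to\infty$. Thin $\mathcal N$ so that its first element is large and consecutive elements have ratio at least 3. Limits are taken along $\mathcal N$.

Every smooth real function $g$ on $\mathbb R$ has a correction $e$ such that
$$g+e\text{ is entire},\qquad |e(x)|,\,|e'(x)|,\,|e''(x)|\le\exp(-x)\quad(x\ge0).\tag{4.1}$$
Indeed, Carleman's theorem [5] gives an entire $u$, real on $\mathbb R$, with $|u-g''|\le\exp(-|x|)$ there. Take $e(x)=\int_x^\infty(y-x)(u-g'')(y)\,dy$. In both examples $e$ is such a correction.

**Example 1 (clustered spikes).** Let $\delta_n=\sqrt{M/n}$, and let $\psi\in C_c^\infty(-4,4)$ equal $u^2$ on $[-3,3]$. Put
$$f(x)=x+\sum_{n\in\mathcal N}\frac{n^3\delta_n}{M_n}\,\psi\Big(\frac{x/n^3-1}{\delta_n}\Big)+e(x).$$

**Proposition 4.1.** *We have $f'(x)\to1$, and $f\in\mathcal F_\omega$ if $\inf_{\mathcal N}M\omega(\delta_n)>0$. Let $M'=\lfloor\theta M\rfloor$ spikes equal $n^3$ and the others equal $n$, where $\theta\in[0,1]$. Then*
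$$\frac{L_n-\operatorname{tr}\Sigma}{n^3\delta_n}\Rightarrow N(\theta^2,2\theta),\qquad\frac{\sigma_n}{n^3\delta_n}\to\sqrt{2\theta},\qquad \frac{\Theta_n^{\rm sp}-\operatorname{tr}\Sigma}{n^3\delta_n}\to0 .$$

For $\theta=1$, the statistic in (2.1) with $\Theta_n^{\rm sp}$ therefore tends to $N(1/\sqrt2,1)$. The centering of [11] differs from $\Theta_n^{\rm sp}$ by $O(M)=o(\sigma_n)$. The proof is unchanged if the spikes are made distinct by increasing each by at most $n$. So the theorem of [11] fails for every unbounded $M=o(n)$, and the boundedness of $M$ in [12] cannot be dropped.

**Example 2 (isolated spikes).** Let $\alpha_j=\exp(n^2)\,n^{-2j}$ and $t_{nj}=\log(\alpha_j(n-j+1)/n)$. Let $\psi\in C_c^\infty(3,4)$ satisfy $\mathbb E\psi(\sqrt2\,\xi)=\sqrt2$ for $\xi\sim N(0,1)$. Let $f_0$ be smooth on $\mathbb R$ and equal to $\frac12\log^2(1+x)$ for $x\ge-1/2$. Put
$$f(x)=f_0(x)+\sum_{n\in\mathcal N}\frac{n^{3/2}}{\sqrt{M_n}}\sum_{j=1}^{M_n}\psi\big(\sqrt n(\log x-t_{nj})\big)+e(x).$$

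**Proposition 4.2.** *This kernel satisfies (A), and $f\in\mathcal F_\omega$ if $\inf_{\mathcal N}\sqrt M\,\omega(n^{-1/2})>0$. Moreover $(L_n-\Theta_n^{\rm MP}-\mu)/\sigma_n\Rightarrow N(1,1)$. If $M^3=o(n)$, the same holds with $\Theta_n^{\rm sp}$.*

So even widely separated spikes do not rescue either centering.

## 5 Technical proofs

### 5.1 Definitions and lemmas

Let $Y$ consist of the first $M$ rows $y_1,\dots,y_M$ of $X$. Put
$$W=YY^\top/n,\qquad A_0=X^\top\Gamma X/n,\qquad A=A_0+Y^\top DY/n,$$
$$m(z)=n^{-1}\operatorname{tr}(z-A_0)^{-1},\qquad T_n=\sum_jw_j(|y_j|^2/n-1).$$
Then $A$ and $B$ have the same nonzero eigenvalues, and $Y$ is independent of $A_0$ and $G_n$. The vector $\mathbf w=(w_j)$ satisfies $|\mathbf w|\le C\sqrt n\,\sigma_n$.

The variable $T_n$ is a weighted sum of the i.i.d. variables $x_{ja}^2-1$. Each weight is at most $n^{-1/2}$ times the Euclidean norm of all the weights. By Lindeberg's theorem and independence,
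$$(G_n-\mu+T_n)/\sigma_n\Rightarrow N(0,1).\tag{5.1}$$
If $\|W-I\|\le\varepsilon$, the min–max principle gives
$$(1-\varepsilon)\alpha_j\le\lambda_j\le(1+\varepsilon)\alpha_j+\|A_0\|\quad(j\le M),\qquad\lambda_j\le\|A_0\|\quad(j>M).\tag{5.2}$$

**Lemma 5.1** ([1, 14, 18]). *Under Assumptions 1–3, $P(\|A_0\|\le C_0)\to1$. Outside any fixed neighbourhood of $[0,C_0]$,*
$$\sup_z\,(1+|z|^2)|m(z)-m_n(z)|=O_P(1/n).$$

The second statement is the tightness of the resolvent process proved in these papers (Lemma 1.1 of [1]), combined with Cauchy's formula. Both functions are $1/z+O(z^{-2})$ at infinity.

Let $I_j=[\alpha_j/32,32\alpha_j]$. For $0<\delta\le1$, let $\Omega(\delta)$ be the vector with entries
$$\Omega_j(\delta)=\sup_{x\in I_j}\Big(\delta|w(x)|+\sup_{|s|\le\delta}|w(xe^s)-w(x)|\Big).$$

**Lemma 5.2.** *(a) Under (A\*), $1+|w|\le C(1+|w_j|)$ on $I_j$. For each $\varepsilon>0$ there are $\delta_\varepsilon,C_\varepsilon$ such that $\Omega_j(\delta)\le\varepsilon|w_j|+C_\varepsilon$ for $\delta\le\delta_\varepsilon$. If $f\in\mathcal F_\omega$, then $\Omega_j(\delta)\le C|w_j|\omega(\delta)$.*

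*(b) There is a smooth $f_\delta$ such that, on $I_j$ and with $\Omega_j=\Omega_j(\delta)$,*
$$|f_\delta-f|\le\delta\Omega_j,\quad|xf_\delta'-w|\le\Omega_j,\quad|xf_\delta'|\le2\Omega_j/\delta,\quad|x^lf_\delta^{(l)}|\le C_l\Omega_j\delta^{1-l}\ \ (l\ge2).$$

*Proof.* (a) For each $\varepsilon$ there are $\delta_\varepsilon,C_\varepsilon$ such that
$$|w(xe^s)-w(x)|\le\varepsilon|w(x)|+C_\varepsilon\qquad(x\ge C_\varepsilon,\ |s|\le\delta_\varepsilon).\tag{5.3}$$
Otherwise we find $x_k\to\infty$ and $y_k/x_k\to1$ with $|w(y_k)-w(x_k)|>\varepsilon|w(x_k)|+k$. Along a subsequence one of $|w(x_k)|,|w(y_k)|$ diverges, contradicting (A\*).

Iterating (5.3) with $\varepsilon=1$ gives the first claim. The second follows from it and (5.3). The third follows by iterating the definition of $\mathcal F_\omega$.

(b) Convolve $g(t)=f(e^t)$ with an even mollifier supported in $[-\delta,\delta]$. This operation fixes affine functions. Subtracting the tangent of $g$ at $\log x$ gives the bounds. ∎

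The next lemma is deterministic. Put $E(z)=n^{-1}Y(z-A_0)^{-1}Y^\top-m(z)I$.

**Lemma 5.3.** *Suppose $\|A_0\|\le C_0$, $\alpha_M\ge32C_0$, and $\varepsilon:=\sup_{|z|\ge4C_0}\|zE(z)\|_4\le1/6$. Let $\hat\phi_j>C_0$ solve $m(\hat\phi_j)=1/\alpha_j$. For $h\in C^2$, put $U_j=\sup_{[\alpha_j/4,4\alpha_j]}(|xh'|+|x^2h''|)$. Then*
$$\Big|\sum_{j\le M}\Big[h(\lambda_j)-h(\hat\phi_j)-\frac{h'(\hat\phi_j)E_{jj}(\hat\phi_j)}{|m'(\hat\phi_j)|}\Big]\Big|\le C\varepsilon^2\Big(\sum_jU_j^2\Big)^{1/2}.$$

*Proof.* By approximation we may take $h$ to be a polynomial. Let $u$ be $n^{-1/2}$ times the sum of an orthonormal eigenbasis of $A_0$. For $s\in[0,1]$ set
$$\hat A=(A_0\otimes I_M)\oplus A_0,\quad V_s=\big(\sqrt{1-s}\,u^\top\!\otimes I_M,\ \sqrt{s/n}\,Y\big),\quad A(s)=\hat A+V_s^\top DV_s .$$
Then $Q(z):=V_s(z-\hat A)^{-1}V_s^\top=m(z)I+sE(z)$, and $\|V_sV_s^\top-I\|\le\varepsilon$.

As in (5.2), $A(s)$ has exactly $M$ eigenvalues above $C_0$, and they satisfy $\ell_j(s)\in[\alpha_j/2,2\alpha_j]$. They are the zeros of $\det(D^{-1}-Q)$ outside $[0,C_0]$. They equal $\hat\phi_j$ at $s=0$ and $\lambda_j$ at $s=1$.

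Put $F(s)=\sum_jh(\ell_j(s))$ and $R=(D^{-1}-Q)^{-1}$. Use a contour in $\operatorname{Re}z>4C_0$ around $[\alpha_M/2,2\alpha_1]$. The argument principle and integration by parts give
$$F'=\frac1{2\pi i}\oint h'\operatorname{tr}(RE)\,dz,\qquad F''=\frac1{2\pi i}\oint h'\operatorname{tr}(RERE)\,dz .$$
At $s=0$ the matrix $R$ is diagonal, and $F'(0)$ is the linear term in the lemma. It remains to bound $F''$.

Let $\zeta_j$ be the images under $V_s$ of orthonormal eigenvectors for the $\ell_j$. The matrix $\zeta$ with these columns has $\|\zeta\|^2\le2$. The Woodbury identity gives
$$QRQ=V_s(z-A(s))^{-1}V_s^\top-Q=\sum_j\frac{\zeta_j\zeta_j^\top}{z-\ell_j}+\Psi(z),$$
where $\Psi$ is analytic and $\|\Psi\|\le C/|z|$ for $|z|\ge4C_0$. In this region $\|zQ-I\|\le1/2$. So $K=Q^{-1}EQ^{-1}$ has an expansion
$$K(z)=z\sum_{q\ge0}K_q(4C_0/z)^q,\qquad\|K_q\|_4\le4\varepsilon,$$
with real symmetric $K_q$. Writing $K_{jl}(z)=\zeta_j^\top K(z)\zeta_l$ and taking residues,
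$$F''=\sum_{j,l}(h'K_{jl}^2)[\ell_j,\ell_l]+2\sum_jh'(\ell_j)\,\zeta_j^\top(K\Psi K)(\ell_j)\,\zeta_j .$$

Put $k_{jl}=\sum_q2^{-q}|\zeta_j^\top K_q\zeta_l|$ and $\rho_j=\sum_q2^{-q}|K_q\zeta_j|^2$. For $x\ge16C_0$,
$$|K_{jl}(x)|\le xk_{jl},\quad|K_{jl}'(x)|\le k_{jl},\quad|K(x)\zeta_j|^2\le2x^2\rho_j,\quad\sum_lk_{jl}^2\le4\rho_j .$$
Each divided difference is therefore at most $C(U_j+U_l)k_{jl}^2$ in absolute value. Use the mean value theorem when $\ell_j/\ell_l\in[1/2,2]$, and bound the two values separately otherwise. Hence $|F''|\le C\sum_jU_j\rho_j$. Finally,
$$\Big(\sum_j\rho_j^2\Big)^{1/2}\le\sum_q2^{-q}\|\zeta^\top K_q^2\zeta\|_2\le C\varepsilon^2 .$$
Cauchy–Schwarz and Taylor's formula finish the proof. ∎

**Lemma 5.4.** *Suppose Assumptions 1–5 hold and $M^3=o(n)$. Then*
$$\sum_{j>M}f(\lambda_j)=\Theta_n^{\rm sp}-\sum_jf(\phi_j)+G_n+o_P(1).\tag{5.4}$$
*If also (A\*) holds and $M|\Omega(\delta)|=o(\sqrt n\,\sigma_n)$ for $\delta=\sqrt{M/n}$, then*
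$$\sum_{j\le M}f(\lambda_j)=\sum_jf(\phi_j)+T_n+o_P(\sigma_n).\tag{5.5}$$

*Proof.* Condition on $A_0$, with $\|A_0\|\le C_0$. For any contraction $S$, each entry of
$$E_S=n^{-1}\big(YSY^\top-(\operatorname{tr}S)I\big)$$
is centered with variance at most $C/n$.

*The bulk.* The argument principle gives
$$\sum_{j>M}f(\lambda_j)-\operatorname{tr}f(B_0)=\frac1{2\pi i}\oint_{\mathcal C}f\,d\log\det(D^{-1}-mI-E).$$
On $\mathcal C$, $|m|$ is bounded below, so $R=(D^{-1}-mI)^{-1}$ is bounded. The variance bound and Cauchy's formula on an inner contour give $\sup_{\mathcal C}\|E\|_2=O_P(M/\sqrt n)$. Thus $\log\det(I-RE)=O_P(M^{3/2}/\sqrt n)=o_P(1)$ uniformly on $\mathcal C$, and this factor is negligible after integration by parts.

The remaining factor is $\prod_j(1/\alpha_j-m)$. Replacing $m$ by $m_n$ costs $O_P(M/n)$, by Lemma 5.1. This proves (5.4).

*The spikes.* Let $S$ be a real symmetric contraction, and let $O$ be the off-diagonal part of $E_S$. In $\mathbb E\operatorname{tr}O^4$, a term with four distinct indices equals $n^{-4}\operatorname{tr}S^4\le n^{-3}$. There are at most $2M^3$ other terms, each at most $\mathbb EO_{12}^4\le C/n^2$. The diagonal part has mean squared Hilbert–Schmidt norm at most $CM/n$. Hence $\mathbb E\|E_S\|_4\le CM^{3/4}/\sqrt n$.

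Apply this to $S=(A_0/C_0)^q$ and sum the Laurent series of $zE(z)$. It follows that $\varepsilon^2=O_P(M^{3/2}/n)$ in Lemma 5.3.

Apply that lemma to $h=f_\delta$, for which $U_j\le C\Omega_j/\delta$. The remainder is $O_P(M|\Omega|/\sqrt n)$. Replacing $f_\delta$ by $f$ at $\lambda_j$ and $\hat\phi_j$ costs at most $2\delta\sum_j\Omega_j\le2M|\Omega|/\sqrt n$. Both errors are $o_P(\sigma_n)$.

Lemma 5.1 gives $\max_j|\hat\phi_j-\phi_j|=O_P(1/n)$. So replacing $f(\hat\phi_j)$ by $f(\phi_j)$ costs $O_P(\sum_j(1+|w_j|)/n)=o_P(\sigma_n)$.

The linear term is $n^{-1}\sum_j(y_jS_jy_j^\top-\operatorname{tr}S_j)$, where
$$S_j=\frac{f_\delta'(\hat\phi_j)}{|m'(\hat\phi_j)|}(\hat\phi_j-A_0)^{-1},\qquad\|S_j-w_jI\|\le C(|w_j|/\alpha_M+\Omega_j)$$
with probability tending to one. The rows are independent, so the difference between this term and $T_n$ is conditionally centered with variance $o(\sigma_n^2)$. ∎

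**Gaussian preliminaries.** For the rest of this subsection the entries are Gaussian and (A\*) holds.

Let $B^{(k)}$ be the sample covariance matrix with population $I_k\otimes\Sigma$ and sample size $kn$. As $k\to\infty$ with $n$ fixed, its eigenvalue counting measure divided by $k$ converges almost surely to $\nu=pF^{c_n,F^\Sigma}$ [15]. By (5.2), $\nu$ is the sum of a measure on $[0,C_0]$ and of $M$ probability measures, the $j$th carried by $[\alpha_j/2,2\alpha_j]$.

The event
$$\mathcal E=\{\|A_0\|\le C_0,\ \|W-I\|\le3(\sqrt{M/n}+n^{-1/4})\}$$
has probability at least $1-C\exp(-c'\sqrt n)$.

Let $f^b$ be a fixed smooth function of compact support that equals $f$ on $[0,C_0]$. Take a smooth $\chi\ge0$, supported in $[1,4]$, with $\sum_q\chi(x/2^q)=1$ for $x>0$. For a function $h$, put
$$h^s(x)=\sum_q\int_0^x\chi(u/2^q)h'(u)\,du,$$
summing over those $q$ for which $[2^q,2^{q+2}]$ meets some $[\alpha_j/2,2\alpha_j]$. The function $f-f^b-f^s$ vanishes on $[0,C_0]$ and is constant on each $[\alpha_j/2,2\alpha_j]$. Hence, on $\mathcal E$,
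$$L_n-\Theta_n^{\rm MP}=\operatorname{tr}(f^b+f^s)(B)-\int(f^b+f^s)\,d\nu.\tag{5.6}$$

We also need an interpolating model. Let $N=2kn$, and let $J,J'$ be the matrices $\operatorname{diag}(I,-I)$ of sizes $2kp$ and $N$. For $\theta\in[0,1]$, give $X$ independent centered Gaussian entries of variance $1+\theta J_{ii}J'_{aa}$, and use the population $I_{2k}\otimes\Sigma$. We keep the letters $\Sigma,B,A,Y$ and write $Z=\Sigma^{1/2}X/\sqrt N$. For the original model, take $N=n$.

Let $s_*$ be the least singular value of $Y/\sqrt N$. If $u_1$ denotes the spiked coordinates of $u$, then $|Z^\top u|\ge s_*|D^{1/2}u_1|-\sqrt{\tau/N}\,\|X\||u|$. Therefore
$$\Sigma\le\kappa(I+B),\qquad\kappa=C(1+\|X\|^2/N)(1+s_*^{-2}).\tag{5.7}$$

Every fixed moment of $\kappa$ is bounded, uniformly in $k$ and $\theta$. Indeed, for a unit vector $u$, the coordinates of $u^\top Y$ are independent and at least half have variance at least 1. So $P(|u^\top Y|\le2t\sqrt N)\le(Ct)^{N/2}$. A $t^2$-net of the sphere needs at most $(3/t^2)^{N/8}$ points, and $P(\|Y\|>\sqrt N/t)\le\exp(-c'N/t^2)$ for small $t$. Hence $P(s_*\le t)\le(Ct)^{N/4}$ for small $t$.

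Finally, let $R(z)=\Sigma^{1/2}(B-z)^{-1}Z=\Sigma^{1/2}Z(A-z)^{-1}$, and let $R_0(z)$ be its analogue for $\Gamma$. For bounded $z$,
$$\|R\|+\|R_0\|\le C\sqrt\kappa/|\operatorname{Im}z|,\qquad\operatorname{rank}(R-R_0)\le2MN/n.\tag{5.8}$$
We use the Helffer–Sjöstrand formula $h'(x)=\pi^{-1}\int\bar\partial\tilde h(z)(x-z)^{-1}d^2z$, where $\tilde h$ is a compactly supported extension of $h'$. For $h=f^b$ we choose it with $|\bar\partial\tilde h|\le C|\operatorname{Im}z|^4$.

**Lemma 5.5.** $\operatorname{Var}\big[\operatorname{tr}(f^b+f^s)(B)-\operatorname{tr}f^b(B_0)-T_n\big]=o(\sigma_n^2)$.

*Proof.* We use the Gaussian Poincaré inequality and
$$\nabla_X\operatorname{tr}h(B)=2n^{-1/2}\Sigma^{1/2}h'(B)Z=2n^{-1}\Sigma Xh'(A).$$
By (5.8), the squared gradient of $\operatorname{tr}f^b(B)-\operatorname{tr}f^b(B_0)$ is at most $C\kappa M/n$.

It remains to treat $\operatorname{tr}f^s(B)-T_n$. By (5.7) its squared gradient is always at most $C\kappa n\sigma_n^2$, so we may work on $\mathcal E$. There the non-spiked rows contribute at most $C\sum_j(1+w_j^2)/(n\alpha_M^2)=o(\sigma_n^2)$.

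For the spiked rows, diagonalize $A=V\Lambda V^\top$ and put $O=YV/\sqrt n=(O_1,O_2)$, where $O_1$ is $M\times M$. The gradient in these rows, multiplied on the right by $V$, is
$$2n^{-1/2}\big[DO\,(f^s)'(\Lambda)-\operatorname{diag}(\mathbf w)O\big].$$
The eigenvalue equation gives $DO=W^{-1}(O\Lambda-YA_0V/\sqrt n)$. Its last $n-M$ columns give $\|O_2\|\le C/\alpha_M$, so these columns contribute $o(\sigma_n^2)$. Its first $M$ columns show that
$$\Delta_{ij}=(\alpha_i/\lambda_j-1)O_{ij}\qquad(i,j\le M)$$
satisfies $\|\Delta\|\le\varepsilon_n$ for a deterministic $\varepsilon_n\to0$.

The $(i,j)$ entry in the bracket is $w(\lambda_j)\Delta_{ij}+(w(\lambda_j)-w_i)O_{ij}$. Fix $\varepsilon>0$. If $|\alpha_i/\lambda_j-1|\le\sqrt{\varepsilon_n}$, then $|w(\lambda_j)-w_i|\le\varepsilon|w_i|+C_\varepsilon$. Otherwise $|O_{ij}|\le|\Delta_{ij}|/\sqrt{\varepsilon_n}$. Summing along rows and columns, the squares of the entries total at most
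$$C(\varepsilon_n+\varepsilon^2)|\mathbf w|^2+C_\varepsilon'M .$$
Divide by $n$, use $M=o(n)$, and let $\varepsilon\to0$. ∎

The next lemma compares expectations with the MP law. In (b), the error counts only the spikes at the scale of the kernel.

**Lemma 5.6.** *(a) We have*
$$\mathbb E[\operatorname{tr}f^b(B)-\operatorname{tr}f^b(B_0)]=\int f^b\,d\nu-p\int f^b\,dF^{c_n,H_n}+O(M/n).$$

*(b) Suppose $M_r:=\#\{j\le M:r/8\le\alpha_j\le32r\}\ge1$. Let $h$ be smooth, with $h'$ supported in $[1,4]$ and $|h^{(l)}|\le n^{(l-2)/2}$ for $2\le l\le5$. Then*
$$\Big|\mathbb E\operatorname{tr}h(B/r)-\int h(x/r)\,d\nu(x)\Big|\le CM_r/n .$$

*Proof. Step 1: doubling.* The interpolating model is $B^{(2k)}$ at $\theta=0$. At $\theta=1$ it is the direct sum of two independent copies of $B^{(k)}$. Gaussian integration by parts gives
$$\frac d{d\theta}\mathbb E\operatorname{tr}h(B)=\mathbb E\mathcal D,\qquad\mathcal D=\frac12\sum_{i,a}J_{ii}J'_{aa}\,\partial_{x_{ia}}^2\operatorname{tr}h(B).$$
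Telescoping $k^{-1}\mathbb E\operatorname{tr}h(B^{(k)})$, we get
$$\mathbb E\operatorname{tr}h(B^{(1)})-\int h\,d\nu=\sum_{k=1,2,4,\dots}\frac1{2k}\int_0^1\mathbb E\mathcal D\,d\theta.\tag{5.9}$$
So it suffices to bound $\mathbb E\mathcal D$ uniformly in $k$ and $\theta$.

For a function $a$, put $\Lambda_1(a)=\operatorname{tr}(J\Sigma a(B))$ and $\Lambda_2(a)=\operatorname{tr}(J'Aa(A))$. For $h'(x)=a(x)=(x-z)^{-1}$, direct differentiation and $\operatorname{tr}J'=0$ give
$$N\mathcal D=-\Lambda_1(a)\Lambda_2(a)-\operatorname{tr}(JRJ'R^\top).\tag{5.10}$$
Let $u_j,v_j$ be the left and right singular vectors of $Z$. Put $P_{jl}=u_j^\top J\Sigma u_l$ and $P'_{jl}=v_j^\top J'v_l$. By linearity, for general $h$,
$$N\mathcal D=\sum_{j,l}h'[\lambda_j,\lambda_l]\Big(\lambda_lP_{jj}P'_{ll}+\sqrt{\lambda_j\lambda_l}\,P_{jl}P'_{jl}\Big).\tag{5.11}$$
Here $\|P'\|\le1$. By (5.7), the matrix $\hat P_{jl}=P_{jl}/\sqrt{(1+\lambda_j)(1+\lambda_l)}$ has norm at most $\kappa$.

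*Step 2: variances.* Exchanging the two halves of both rows and columns preserves the law and changes the signs of $\Lambda_1,\Lambda_2$. Both therefore have mean zero. Say that $a$ has *envelope* $L$ if, for $x,y\ge0$,
$$(1+x)|a(x)|\le L(x),\qquad(1+x)(1+y)|a[x,y]|\le L(x)+L(y).$$
Differentiating the matrix functions and using (5.7),
$$\|\nabla\Lambda_1\|_2^2\le\frac{4\kappa}N\sum_{j,l}(1+\lambda_j)^2(1+\lambda_l)^2|a[\lambda_j,\lambda_l]|^2\hat P_{jl}^2,$$
$$\|\nabla\Lambda_2\|_2^2\le\frac{4\kappa}N\sum_{j,l}(1+\lambda_j)^2\big|a(\lambda_j)+\lambda_la[\lambda_j,\lambda_l]\big|^2P'^2_{jl}.$$
The Poincaré inequality now gives
$$\mathbb E|\Lambda_1(a)|^2+\mathbb E|\Lambda_2(a)|^2\le\frac CN\,\mathbb E\Big[\kappa^3\sum_jL(\lambda_j)^2\Big].\tag{5.12}$$
The last sum runs over the eigenvalues of $B$ and of $A$, including zeros.

*Step 3: part (a).* Apply (5.9) to $\Sigma$ and to $\Gamma$, and subtract. Write $y=\operatorname{Im}z$. The function $(x-z)^{-1}$ has envelope $C/y^2$, so the first term of (5.10) has expectation $O(y^{-4})$ in both models. By (5.8), the second terms differ by at most $C\kappa MN/(ny^2)$. Integrating against $\bar\partial\tilde h$ proves (a).

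*Step 4: part (b).* Divide $\Sigma$ by $r$. Since $r\ge\alpha_M/32\to\infty$, (5.7) remains true. Let $\mathsf n$ be the number of eigenvalues of $B$ in $I_*=[1/4,16]$.

Standard Gaussian bounds, applied to each half of the columns, give $\|YY^\top/N-I\|\le1/4$ and $\|X\|\le C\sqrt N$ outside probability $C\exp(-c'N)$. On this event (5.2) gives $\mathsf n\le2kM_r$. Hence $\mathbb E[\kappa^3\mathsf n]\le CkM_r$.

We have $(1+x)(1+y)|h'[x,y]|\le C(1_{I_*}(x)+1_{I_*}(y))$. By Cauchy–Schwarz along rows, the second sum in (5.11) is at most $C\kappa\mathsf n$ in absolute value.

For the first sum, take a smooth $\chi_1$ supported in $I_*$ and equal to 1 on $[1/2,8]$. Then
$$h'[x,y]=\chi_1(x)\chi_1(y)h'[x,y]+\frac{h'(x)(1-\chi_1(y))}{x-y}+\frac{h'(y)(1-\chi_1(x))}{y-x}.\tag{5.13}$$
The second term equals
$$\frac1{2\pi i}\oint\frac{h'(x)}{z-x}\cdot\frac{1-\chi_1(y)}{z-y}\,dz$$
over the circle with diameter $[3/4,6]$. Its factors have envelopes $C1_{I_*}$ and $C$. By (5.12), it contributes at most $C\sqrt{kM_r/N}$ to $N|\mathbb E\mathcal D|$. The third term is treated in the same way.

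For the first term, let $\eta=n^{-1/2}$. Let $\vartheta$ be smooth, equal to 1 on $[-1,1]$, and supported in $[-2,2]$. Use the extension
$$\tilde h(x+iy)=h'(x)\vartheta(y)+\vartheta(y/\eta)\sum_{l=1}^3h^{(l+1)}(x)\frac{(iy)^l}{l!}.$$
It satisfies $|\bar\partial\tilde h|\le C\min(1,|y|/\eta)^3$. With $a_z(x)=\chi_1(x)/(x-z)$, the first term of (5.13) contributes
$$-\frac1\pi\int\bar\partial\tilde h(z)\,\Lambda_1(a_z)\Lambda_2(a_z)\,d^2z$$
to $N\mathcal D$. The function $a_z$ has envelope $C1_{I_*}(x)|x-z|^{-2}$. Apply (5.12) and integrate first over $\operatorname{Re}z$. The expectation is bounded by
$$\frac CN\,\mathbb E[\kappa^3\mathsf n]\int_0^\infty\frac{\min(1,y/\eta)^3}{y^3}dy\le\frac{CkM_r}{N\eta^2}\le CkM_r .$$
Altogether $|\mathbb E\mathcal D|\le CkM_r/N\le CM_r/n$, and (5.9) gives (b). ∎

### 5.2 Proofs of part (i) of the theorems

*Theorem 3.1(i).* Concavity gives $\omega(\delta)\ge\omega(1)\delta$, so the hypothesis implies $M^3=o(n)$. By Lemma 5.2, with $\delta=\sqrt{M/n}$,
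$$M|\Omega(\delta)|\le CM\omega(\delta)\sqrt n\,\sigma_n=o(\sqrt n\,\sigma_n).$$
Lemma 5.4 and (5.1) give the result. ∎

*Theorem 3.3(i).* For bounded $M$, Lemma 5.2(a) verifies the hypothesis of Lemma 5.4. For Gaussian entries, (5.6) and Lemma 5.5 give
$$L_n-\Theta_n^{\rm MP}=G_n+T_n+d_n+o_P(\sigma_n)\tag{5.14}$$
with deterministic $d_n$. Now use (5.1). ∎

*Theorem 3.2(i).* We show that $d_n=o(\sigma_n)$. Write $\mathcal B(h)=\mathbb E\operatorname{tr}h(B)-\int h\,d\nu$. By Lemma 5.6(a), we may take $d_n=\mathcal B(f^s)$.

Let $\eta=n^{-1/2}$ and $\Omega_j=\Omega_j(\eta)$. The function $f^s-f_\eta^s$ vanishes on $[0,C_0]$, and it oscillates by at most $2\eta\Omega_j$ on $[\alpha_j/2,2\alpha_j]$. It is bounded by $Cn^2\sigma_n$, so $\mathcal E^c$ is negligible. Thus
$$|\mathcal B(f^s-f_\eta^s)|\le2\eta\sum_j\Omega_j+o(\sigma_n).$$

Rescale the $q$th summand of $f_\eta^s$ by $r=2^q$. By Lemma 5.2(b), it satisfies the hypothesis of Lemma 5.6(b) after division by $C\min_j\Omega_j/\eta$, where $j$ runs over the spikes counted by $M_r$. Each spike is counted for at most nine values of $q$. Hence
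$$|\mathcal B(f_\eta^s)|\le\frac C{\eta n}\sum_j\Omega_j=C\eta\sum_j\Omega_j .$$
Finally $\eta\sum_j\Omega_j\le C\sqrt M\,\omega(\eta)\sigma_n=o(\sigma_n)$. ∎

### 5.3 Proofs of the examples and of the lower bounds

*Proof of Proposition 4.1.* The $n$th summand of $f$ is supported in $[n^3/2,2n^3]$. Its derivative is $O(1/M)$, and between $x$ and $xe^s$ this derivative changes by at most $CM^{-1}\min(1,|s|/\delta_n)$. Concavity gives
$$\omega(|s|)\ge\omega(\delta)\min(1,|s|/\delta),\tag{5.15}$$
which proves the claims about $f$.

Let $W'$ be the top left $M'\times M'$ block of $W$. By Weyl's inequality, $\lambda_j=n^3\lambda_j(W')+O_P(n)$ uniformly for $j\le M'$, and all other eigenvalues are $O_P(n)$. Also $|f(x)-x|\le C(1+x)$ and $n^3\delta_n\ge n^{5/2}$. Therefore
$$\frac{L_n-\operatorname{tr}B}{n^3\delta_n}=\frac1M\sum_{j\le M'}\psi\Big(\frac{\lambda_j(W')-1}{\delta_n}\Big)+o_P(1).$$
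For $\theta>0$, the spectral distribution of $\sqrt{n/M'}\,(W'-I)$ converges to the semicircle law of variance 1 [2]. The right side thus tends to $\theta^2$, and this is trivial for $\theta=0$.

Lindeberg's theorem gives $(\operatorname{tr}B-\operatorname{tr}\Sigma)/(n^3\delta_n)\Rightarrow N(0,2\theta)$. The other two limits follow from $\phi_j=\alpha_j+O(1)$, $f'\to1$ and $\psi(0)=0$. ∎

*Proof of Theorem 3.1(ii).* Choose $\mathcal N$ with $\inf_{\mathcal N}M\omega(\delta_n)>0$. Since $\delta_n\to0$, we have $M\to\infty$ on $\mathcal N$. Take the kernel of Example 1.

Suppose (2.1) held for each of $\theta=0,\frac12,1$. Proposition 4.1 would give $(\Theta_n-\operatorname{tr}\Sigma)/(n^3\delta_n)\to\theta^2$. But $a_n+\sum_jb_n(\alpha_j)-\operatorname{tr}\Sigma$ is affine in $M'$. The limit at $\frac12$ would be the average of the limits at 0 and 1, which says $\frac14=\frac12$. ∎

*Proof of Proposition 4.2.* Let $g=f-f_0-e$. Near the $n$th group of bumps, $xf_0'(x)\sim n^2$ and $|xg'(x)|\le Cn^2/\sqrt M$. Between $x$ and $xe^s$, the function $xg'(x)$ changes by at most $Cn^2M^{-1/2}\min(1,|s|\sqrt n)$. Together with (5.15), this proves the claims about $f$. It also gives $\sigma_n\sim n^{3/2}\sqrt{2M}$ for both $f$ and $f_0$.

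Theorem 3.2(i), with $\omega(\delta)=\delta$, applies to $f_0$. The correction $e$ contributes $O(n)=o(\sigma_n)$. It remains to compute the contribution of $g$.

Consider $B^{(k)}$, with its spiked coordinates grouped into $M$ blocks of size $k$. Let $W=FF^\top$ be the block Cholesky factorization, and let $F_d$ be the block diagonal part of $F$. By Bartlett's decomposition, the matrices $kn\,F_{jj}F_{jj}^\top$ are independent $k\times k$ Wishart matrices with $k(n-j+1)$ degrees of freedom.

On the event $\|W-I\|\le1/2$, the matrix $D^{1/2}FF_d^{-1}D^{-1/2}$ has identity diagonal blocks, and its $(i,j)$ block has norm at most $Cn^{-(i-j)}$ for $i>j$. So it equals $I+O(1/n)$. When also $\|A_0\|\le C_0$, the $j$th group of sample eigenvalues therefore equals the spectrum of $\alpha_jF_{jj}F_{jj}^\top$, up to factors $1+O(1/n)$ uniform in $j$ and $k$.

First let $k\to\infty$. The extreme eigenvalues of $F_{jj}F_{jj}^\top$ tend to $(\sqrt{n-j+1}\pm1)^2/n$. So the $j$th spiked part of $\nu$ is carried by $\{\sqrt n\,|\log x-t_{nj}|\le2+o(1)\}$. The function $g$ vanishes there and on $[0,C_0]$. Hence $\int g\,d\nu=0$.

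Now let $k=1$. Up to a uniform $o_P(1)$, the variables $\sqrt n(\log\lambda_j-t_{nj})$ equal the independent variables $\sqrt n\log(\chi^2_{n-j+1}/(n-j+1))$. These tend in law to $N(0,2)$, uniformly in $j$. The law of large numbers gives $\operatorname{tr}g(B)/\sigma_n\to1$ in probability, which proves the limit $N(1,1)$.

If $M^3=o(n)$, then Theorem 3.1(i) applies to $f_0$. Moreover $\sqrt n\,|\log\phi_j-t_{nj}|\to0$ uniformly, so $g$ contributes nothing to $\Theta_n^{\rm sp}$. The same limit follows. ∎

*Proof of Theorem 3.2(ii).* Choose $\mathcal N$ with $\inf_{\mathcal N}\sqrt M\,\omega(n^{-1/2})>0$. Then $M\to\infty$ on $\mathcal N$, and Proposition 4.2 applies. ∎

*Proof of Theorem 3.3(ii).* Take sequences violating (A\*). Pass to a sparse subsequence, relabel, and use the intermediate value theorem. We obtain $\varepsilon\in(0,\frac12)$ and
$$x_n\ge n,\quad|w(x_n)|\ge n,\quad|\log(y_n/x_n)|\le1/n,\quad|w(y_n)/w(x_n)-1|=\varepsilon.\tag{5.16}$$
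Consider the two one-spike Gaussian models with $\phi_1=x_n$ and $\phi_1=y_n$. Their spikes have ratio $1+O(1/n)$, so the Kullback–Leibler divergence between the two samples is $O(1/n)$. If (2.1) held in both, convergence of types would force the ratio of the two values of $\sigma_n$ to tend to 1. This contradicts (5.16).

Now let $f'$ be eventually monotone, and take the model with $\phi_1=x_n$. Put $\delta=\sqrt{2/n}$ and
$$h_n(u)=\frac{f(x_n(1+\delta u))-f(x_n)}{\delta\,w(x_n)},\qquad \xi_n=\frac{\lambda_1/x_n-1}{\delta}.$$
On $|u|\le1/(2\delta)$, the function $h_n$ is nondecreasing and either convex or concave, with $h_n'(0)=1$. Equation (5.5) for the kernel $x$ gives $\xi_n\Rightarrow N(0,1)$. By (5.4) and $\delta|w(x_n)|\to\infty$, the statistic $L_n$ is an affine function of $h_n(\xi_n)+o_P(1)$.

Suppose $(h_n(\xi_n)+o_P(1)-a_n)/s_n\Rightarrow N(0,1)$ with $s_n>0$. Since $h_n'\ge1$ on one side of 0, we have $\liminf s_n>0$, so the $o_P(1)$ term can be dropped. By monotonicity and convergence of quantiles, $(h_n(u)-a_n)/s_n\to u$ for every $u$. Convexity or concavity then gives $h_n'/s_n\to1$ locally uniformly. Evaluating at $0$ and at $(y_n/x_n-1)/\delta$ yields $f'(y_n)/f'(x_n)\to1$, contradicting (5.16). ∎

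## References

[1] Z. D. Bai and J. W. Silverstein. CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* 32 (2004).

[2] Z. D. Bai and Y. Q. Yin. Convergence to the semicircle law. *Ann. Probab.* 16 (1988).

[3] A. Bandeira, M. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.* 234 (2023).

[4] T. T. Cai, X. Han and G. Pan. Limiting laws for divergent spiked eigenvalues and largest nonspiked eigenvalue of sample covariance matrices. *Ann. Statist.* 48 (2020).

[5] T. Carleman. Sur un théorème de Weierstrass. *Ark. Mat. Astr. Fys.* 20B (1927).

[6] B. Collins, A. Guionnet and F. Parraud. On the operator norm of non-commutative polynomials in deterministic matrices and iid GUE matrices. *Camb. J. Math.* 10 (2022).

[7] S. Diaconu. On the eigenstructure of covariance matrices with divergent spikes. *Bernoulli* 29 (2023).

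[8] F. Guerra and F. L. Toninelli. The thermodynamic limit in mean field spin glass models. *Comm. Math. Phys.* 230 (2002).

[9] U. Haagerup and S. Thorbjørnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. of Math.* 162 (2005).

[10] V. Koltchinskii. Estimation of trace functionals and spectral measures of covariance operators in Gaussian models. arXiv:2402.11321.

[11] Z. Liu, Z. Bai, J. Hu and H. Song. CLT for LSS of sample covariance matrices with unbounded dispersions. arXiv:2106.10135.

[12] Z. Liu, J. Hu, Z. Bai and H. Song. A CLT for the LSS of large-dimensional sample covariance matrices with diverging spikes. *Ann. Statist.* 51 (2023).

[13] J. Najim and J. Yao. Gaussian fluctuations for linear spectral statistics of large random covariance matrices. *Ann. Appl. Probab.* 26 (2016).

[14] G. Pan and W. Zhou. Central limit theorem for signal-to-interference ratio of reduced rank linear receiver. *Ann. Appl. Probab.* 18 (2008).

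[15] J. W. Silverstein. Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivariate Anal.* 55 (1995).

[16] Q. Wang, J. W. Silverstein and J. Yao. A note on the CLT of the LSS for sample covariance matrix from a spiked population model. *J. Multivariate Anal.* 130 (2014).

[17] Y. Yin. Spectral statistics of high dimensional sample covariance matrix with unbounded population spectral norm. *Bernoulli* 28 (2022).

[18] S. Zheng,Z. Bai and J. Yao. Substitution principle for CLT of linear spectral statistics of high-dimensional sample covariance matrices with applications to hypothesis testing. *Ann. Statist.* 43 (2015).
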